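# The Price of Curvature in Shannon-Kotel'nikov Mappings: Exact High-SNR Loss in the Weak Noise Regime for Expansion Ratios above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a Gaussian channel, with $r$ channel uses per sample, by a shape preserving Shannon-Kotel'nikov (S-K) mapping whose distortion stays within a fixed factor, larger than one, of its weak noise value. For $r>2$ and unrestricted dimension, the least distortion is Shannon's bound multiplied by $1+(1+o(1))/(2r\,\mathrm{SNR})$ as $\mathrm{SNR}\to\infty$. The lower bound holds for every $r>1$, in every dimension, and for all Lipschitz encoders under the same condition on their gain. For $1<r<2$ the constant $1/(2r)$ cannot be attained.

## I. Introduction

S-K mappings [3], [4] transmit a source by placing it on a hyper surface in the channel space. Floor and Ramstad [2] argued from volumes that a shape preserving mapping would reach the optimal performance theoretically attainable (OPTA) in high dimension, if it were flat on the scale of the noise and filled the channel space. They did not construct one. In [1] they brought in the second fundamental form, concluded that curvature should be as small as space filling permits, and argued that developable surfaces fail as 2:3 mappings. This leaves open how much curvature is unavoidable and what it costs.

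We answer this for dimension expansion by a ratio $r>2$ at high SNR, for mappings whose distortion is within a fixed factor of the weak noise value. With the dimension unrestricted, the optimum is
$$D=D_{\rm OPTA}\Big(1+\frac{1+o(1)}{2r\,\mathrm{SNR}}\Big).$$
The relative loss is half the mean squared curvature per source dimension, in units of the noise, of a flat torus that uses all the power. Theorem 1 gives the lower bound for every $r>1$ and shows that the constant must be larger when $r<2$. Theorem 2 gives a matching construction for $r>2$. We have no matching construction for $r\le2$.

Hybrid digital-analog codes [5], [6] reach OPTA but are discontinuous. Converses such as [10], [11] measure the cost of finite delay, which disappears as the dimension grows. Curves on flat tori [7]–[9] and random smooth encodings [12] are the closest relatives of our construction. The ratio two is known as the threshold for confining smooth flat sheets [13]. Here it appears with neither smoothness nor flatness assumed. Our converse gives the receiver a noisy copy of the source, as in [14]. Its plan, a rigidity estimate followed by a bound on bending energy, is borrowed from plate theory [15].

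## II. Definitions and tools

### A. S-K mappings and OPTA

The source is $X\sim\mathcal N(0,I_M)$. An encoder $S:\mathbb R^M\to\mathbb R^N$ satisfies $E|S(X)|^2\le NP$, and the receiver sees $Y=S(X)+W$ with independent noise $W\sim\mathcal N(0,I_N)$. Thus $P$ is the SNR. The rational number $r=N/M$ is fixed. Put
$$D=\tfrac1M E|X-E[X|Y]|^2,\qquad D_*=(1+P)^{-r},\qquad \Gamma=\ln(D/D_*)\ge0,$$
where $D_*$ is the OPTA distortion.

**Definition 1.** The *gain* $\alpha$ of $S$ is its Lipschitz constant. $S$ is *shape preserving* if it is a $C^1$ embedding with metric tensor $\alpha^2I$. Its weak noise distortion [1] is then $1/\alpha^2$. An encoder is *$K$-regular* if $\alpha^2D\le K^2$.

A family for which the weak noise formula is asymptotically exact is eventually $K$-regular for every $K>1$.

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|=(E|\cdot|^2)^{1/2}$. For a tensor $T$ with three indices, $|T|_*$ is the largest Frobenius norm obtained by contracting one index with a unit vector. If a matrix $B$ acts on one index, then $|BT|\le|B|\,|T|_*$.

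### B. Gaussian smoothing and side information

Let $B$ be a standard Brownian motion in $\mathbb R^M$, let $X=B_v$, and let $Y=f(X)+W$ with $f$ $K$-Lipschitz. For $0<u\le v$ put $X_u=B_{v-u}$, and let $\mathcal F_u$ be the history of $B$ up to time $v-u$. With $F_u(x)=Ef(x+B_u)$, define
$$A_u=\nabla F_u(X_u),\qquad H_u=\nabla^2F_u(X_u),\qquad R_u=f(X)-F_u(X_u)-A_u(X-X_u).$$
Both $A_u$ and $H_u$ are martingales as $u$ decreases. Given $\mathcal F_u$, the remainder $R_u$ is orthogonal to affine functions of $X$. For $V(u)=\|F_u(X_u)\|^2/M$, Itô's formula gives
$$(-1)^jV^{(j)}(u)=\frac{\|\nabla^jF_u(X_u)\|^2}{M},\qquad b(u):=\frac{\|R_u\|^2}{M}=\int_0^u sV''(s)\,ds.\tag{1}$$
Gaussian integration by parts and Bessel's inequality give, for $u<u'$ and smooth $Q$,
$$\big\|E[\nabla Q(X_u)\mid\mathcal F_{u'}]\big\|^2\le\|Q(X_u)\|^2/(u'-u),\tag{2}$$
$$|A_u|_{\rm op}\le K,\qquad |H_u|_*\le K/\sqrt u,\qquad |y^T\nabla^3F_u|\le 2K|y|/u.\tag{3}$$
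Let $\Sigma_u=\mathrm{Cov}(X|Y,\mathcal F_u)$. Since $X_u$ is an observation of $X$ at SNR $1/u-1/v$, the I-MMSE and filtering identities [16], [17] read
$$\frac{d}{du}h(X|Y,\mathcal F_u)=\frac{E\,\mathrm{tr}\,\Sigma_u}{2u^2},\qquad
\frac{d}{du}E\,\mathrm{tr\,Cov}(Q(X)|Y,\mathcal F_u)=\frac{\|\mathrm{Cov}(X,Q(X)|Y,\mathcal F_u)\|^2}{u^2}.\tag{4}$$

### C. Brownian motion on the sphere

Let $\omega_t$ have generator $\Delta/(2n)$ on the unit sphere of $\mathbb R^n$.

**(S1)** $E\omega_t=e^{-t(n-1)/(2n)}\omega_0$. For a projection $\Pi$ of rank $k$, $E|\Pi\omega_t|^2=e^{-t}|\Pi\omega_0|^2+(1-e^{-t})k/n$.

**(S2)** A 1-Lipschitz function of $\omega_t$ is sub-Gaussian with variance parameter $t/n$ [18].

**(S3)** The density of $\omega_t$ relative to the uniform law is at most
$$\min\{(1-e^{-t/4})^{-n},\ e^{n/2}(1-e^{-\sqrt t})^{-n}\}.$$

For (S3), bound the density by $\sum_j\binom{n+j-1}{j}e^{-tj(j+n-2)/(2n)}$. The quantity $tj(j+n-2)/(2n)$ is at least $tj/4$ and at least $j\sqrt t-n/2$.

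### D. From Lipschitz to shape preserving mappings

**Proposition 1.** Let $N\ge2M+1$, let $S$ be bounded and $L$-Lipschitz, and let $\alpha>L$. There are shape preserving mappings of gain $\alpha$ whose power and distortion exceed those of $S$ by arbitrarily little.

*Proof:* Add a small multiple of $(x,0)$ to make $S$ proper, smooth it, and perturb it to a proper embedding by Whitney's theorem. The result is strictly short for the metric $\alpha^2I$. By the Nash–Kuiper theorem [19], such an embedding is a uniform limit of $C^1$ isometric embeddings. We thus approximate $S(X)$ in mean square, so the laws of $(X,Y)$ converge in total variation. Since bounded decoders approach the MMSE, the claim follows. □

In particular, mappings of unlimited gain can imitate any digital code. This is why $K$-regularity is imposed.

## III. New lower bounds for S-K mappings based on curvature

**Theorem 1.** Fix $r>1$ and $K\ge1$. Every sequence of $K$-regular encoders with $P\to\infty$, of arbitrary dimensions, satisfies
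$$\liminf P\Big(\frac{D}{D_*}-1\Big)\ge\frac{c(r)}{2r}.$$
Here $c(r)=1$ for $r\ge2$. For $1<r<2$, $c(r)$ depends only on $r$, with $c(r)>1$ and $c(r)\ge\frac18(r-1)^{-1/4}$.

The proof occupies this section. Put $\rho^2=rP$ and pass to a subsequence with $2\rho^2\Gamma\to\Lambda$. We may assume $\Lambda<\infty$, and must show $\Lambda\ge c(r)$.

Scale the source to variance $v=1/D$. The encoder becomes a $K$-Lipschitz map $f$ with MMSE one per component, and $v/\rho^2\to\infty$. Order symbols may depend on $K,r,\Lambda$ and on parameters declared fixed, but never on $M$.

### A. The loss as a variance

Put $a=1-1/v$, $m_0(u)=u/(1+au)$, $m(u)=E\,\mathrm{tr}\,\Sigma_u/M$, and
$$e(u)=\frac{m_0-m}{u^2},\qquad w(u)=\frac{\|\Sigma_u-m_0I\|^2}{Mu^4}.$$

**Lemma 1.** The function $(1+au)^2e(u)$ is nonnegative and nonincreasing. Moreover $I(X;Y|\mathcal F_u)\ge\frac M2\ln(1+au)$, and
$$\int_0^v e(u)\,du=\int_0^v u(1+au)\,w(u)\,du\le\Gamma.\tag{5}$$

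*Proof:* By (4), $m'=\|\Sigma_u\|^2/(Mu^2)$, while $m_0'=m_0^2/u^2$. Hence $(1+au)^2e=(m_0-m)/m_0^2$ has derivative $-(1+au)^2w$. It vanishes at $u=v$, where $m=m_0=1$. This proves the first claim and, by Fubini's theorem, the equality in (5).

Since $f$ is Lipschitz, $I(X;Y|\mathcal F_u)\to0$ as $u\to0$. So (4) gives
$$\tfrac2M I(X;Y|\mathcal F_u)=\ln(1+au)+\int_0^u e.$$
At $u=v$ the left side is at most $r\ln(1+P)=\ln v+\Gamma$, and $1+av=v$. □

### B. The first fundamental form

The next lemma shows that a nearly optimal encoder is nearly a linear isometry on the scale of the error. Let $g=-V'$.

**Lemma 2.** For fixed $u>0$, the quantities $b(u)$, $V''(u)$, $|g(u)-1|$ and $\|A_u^TA_u-I\|^2/M$ are $O(\rho^{-2})$. Also $|g(u)-1|=O(u/\rho^2)$ uniformly for $u\ge1$.

*Proof:* Write $A=A_u$. Given $\mathcal F_u$, the covariance of $Y$ is $I+uAA^T+C_R$, where $C_R$ is the conditional covariance of $R_u$. Lemma 1 and the Gaussian entropy bound give
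$$\ln(1+au)\le\tfrac1M E\ln\det(I+uA^TA)+b(u).\tag{6}$$

Next, compare $E[X|Y,\mathcal F_u]$ with the best linear estimate:
$$\mathcal I:=\frac{uI-E[\Sigma_u|\mathcal F_u]}{u^2}\succeq A^T(I+uAA^T+C_R)^{-1}A\succeq A^TA(I+uA^TA)^{-1}-\mathcal E,$$
where $\mathcal E\succeq0$ and $\mathrm{tr}\,\mathcal E\le K^2\,\mathrm{tr}\,C_R$. With $\iota=a/(1+au)$, we have $E\,\mathrm{tr}(\mathcal I-\iota I)=Me$ and $\|\mathcal I-\iota I\|^2\le Mw$.

Let $u\le\delta:=1/(100K^2)$. Take a unit eigenvector of $A^TA$ with eigenvalue $\sigma$. Let $y$ and $\epsilon$ be the values of the quadratic forms $\mathcal I-\iota I$ and $\mathcal E$ on it. Then
$$x:=\frac{\sigma}{1+u\sigma}-\iota=y+\epsilon-z\quad\text{for some }z\ge0.$$
Since $|x|\le K^2$, we have $x^2\le y^2+2K^2(\epsilon+z)$. Therefore
$$\sigma-a=(1+au)^2\big[x+u(1+u\sigma)x^2\big]\le(1+au)^2y+2uy^2+2\epsilon.$$
Averaging over the eigenvectors and over $\mathcal F_u$ gives
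$$g(u)-a\le2e(u)+2uw(u)+2K^2b(u).$$

The function $k=a-g$ is increasing and concave by (1). By (5), its negative part has integral $\varrho\le4\Gamma+b(\delta)/50$ over $[0,\delta]$. Thus $k(\delta/8)\ge-8\varrho/\delta$, and concavity on $[\delta/8,\delta]$ yields
$$b(\delta)=\delta k(\delta)-\int_0^\delta k\le\tfrac9{16}\delta k(\delta)+\tfrac92\varrho.$$
On the other hand, (6) gives $\delta k(\delta)\le(1+a\delta)b(\delta)$. Together these imply $b(\delta)\le60\Gamma$ and $|k(\delta)|=O(\Gamma)$.

Since $V''$ decreases, (1) gives $V''(u)\le2b(\delta)/\min(u,\delta)^2$. Integration, with $1-a=o(\rho^{-2})$, proves the claims on $b$ and $g$. The claim on $A^TA$ then follows from (6), because $\sigma\mapsto\ln(1+u\sigma)$ is strongly concave on $[0,K^2]$. □

### C. The second fundamental form

The functions $s\mapsto V(\rho^2s)/\rho^2$ have derivatives of alternating sign, and the power constraint bounds them by one. Along a subsequence they converge with all derivatives on $(0,\infty)$ to a completely monotone function $\Phi\le1$. Lemma 2 gives $\Phi'(0+)=-1$. By Bernstein's theorem there is a probability measure $\mu$ with
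$$-\Phi'(s)=\int e^{-ks}\,d\mu(k),\qquad\int k^{-1}d\mu\le1.$$
Hence
$$\Phi''(0+)=\int k\,d\mu\ge1.\tag{7}$$
This is the curvature forced by the power constraint. It remains to show that the receiver pays for it.

Let $\Pi_u$ project onto the orthogonal complement of the range of $A_u$. For fixed $u$, Lemma 2 gives
$$\|I-A_uA_u^T-\Pi_u\|+\|\Pi_u-\Pi_1\|=o(\sqrt M).\tag{8}$$
Fix $s>0$ and put $H=H_{s\rho^2}$. Then $|H|_*=O(1/\rho)$ and $\|H\|^2=(\Phi''(s)+o(1))M/\rho^2$. The matrices $\Pi_u$ and $A_u^T$ act on the channel index of $H$. Along a further subsequence, define
$$\pi(s)=\lim\rho^2\|\Pi_1H\|^2/M\le\Phi''(s).$$

**Lemma 3.** $\Phi''(s)^2\le\Lambda\,\pi(s)$.

*Proof:* Fix $u<u_0$ and drop the subscript $u$ from $A,R,\Pi,\Sigma$.

**Tangential curvature.** The tensor $A^TH_u$ consists of the Christoffel symbols $\frac12(\partial_iG_{jk}+\partial_jG_{ik}-\partial_kG_{ij})$ of the metric $G=\nabla F_u^T\nabla F_u$. Let $u_1=s_1\rho^2$ with $0<s_1<s$. Applying (2) to $G-I$ gives
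$$\big\|E[A^TH_u\mid\mathcal F_{u_1}]\big\|=o(\sqrt M/\rho).$$
Hence $E\langle A^TH_u,A_{u_1}^TH\rangle=o(M/\rho^2)$.

We have $\|H_u\|=O(\sqrt M/\rho)$ and $\|A-A_{u_1}\|^2=M(g(u)-g(u_1))=O(s_1M)$. Replacing $A_{u_1}$ by $A$ therefore costs $O(\sqrt{s_1})M/\rho^2$. Since $s_1$ is arbitrary, $E\langle A^TH_u,A^TH\rangle=o(M/\rho^2)$. With (8) and the martingale property,
$$E\langle H_u,\Pi H\rangle=\|H\|^2+o(M/\rho^2).\tag{9}$$

**A third moment.** Put $\tilde X=X-X_u$ and $\tilde Y=Y-F_u(X_u)=A\tilde X+R+W$. Let $\Sigma^\circ=(I/u+A^TA)^{-1}$ and $L=\Sigma^\circ A^T$. The error of the linear estimate $L\tilde Y$ is
$$U=\tilde X-L\tilde Y=U^\circ-LR,\qquad U^\circ=\Sigma^\circ(\tilde X/u-A^TW).$$
For $y\in\mathbb R^N$ let $\mathcal H(y)=\sum_ky_k(\Pi H)_k$, a symmetric $M\times M$ matrix. Then $\mathcal H(\tilde Y)=\mathcal H(W+R)$.

Expand $E[U^T\mathcal H(\tilde Y)U]$. All terms containing $\mathcal H(W)$ vanish, because $\Pi W$ is conditionally independent of $(\tilde X,A^TW)$. Terms with at least two factors $R$ are $O(M\rho^{-5/2})$ by Lemma 2 and Lemma 7 in Appendix A. For the remaining term we use $E[R\otimes\tilde X\otimes\tilde X|\mathcal F_u]=u^2H_u$ to get
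$$E[U^{\circ T}\mathcal H(R)U^\circ]=E\sum_k\big\langle(H_u)_k,\ \Sigma^\circ(\Pi H)_k\Sigma^\circ\big\rangle.$$
Since $\|\Sigma^\circ-m_0I\|=o(\sqrt M)$, (9) gives
$$E[U^T\mathcal H(\tilde Y)U]=m_0^2\|H\|^2+o(M/\rho^2).\tag{10}$$

**Passing to the optimal receiver.** Let $d=E[U|Y,\mathcal F_u]$. Since $E[\tilde Y|\mathcal F_u]=0$, the left side of (10) equals
$$E\langle\Sigma-m_0I,\mathcal H(\tilde Y)\rangle+E[d^T\mathcal H(\tilde Y)d].\tag{11}$$
Lemmas 1 and 2 give
$$\|d\|^2=E\,\mathrm{tr}\,\Sigma^\circ+\|LR\|^2-Mm=O(M/\rho^2).$$
The derivative of $d$ with respect to $Y$ is
$$\mathrm{Cov}(X,f(X)|Y,\mathcal F_u)-L=(m_0A_{u_0}^T-L)+(\Sigma-m_0I)A_{u_0}^T+\mathrm{Cov}(X,R_{u_0}|Y,\mathcal F_u).$$
The first term on the right has bounded operator norm. By (5) and (4), the squared norms of the other two have integral $O(M/\rho^2)$ over each compact range of $u$ in $(0,u_0)$. Along a subsequence, their norms are therefore $o(\sqrt M)$ for almost every $u$. For these $u$, Lemma 7 shows that the last term of (11) is $o(M/\rho^2)$.

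Finally, $\|\mathcal H(\tilde Y)\|\le\|\Pi H\|+O(\sqrt M/\rho^2)$. The Cauchy–Schwarz inequality applied to (10) and (11) gives
$$\liminf\rho^2w(u)\ge\frac{\Phi''(s)^2}{\pi(s)(1+u)^4}\quad\text{for almost every }u<u_0.$$
Insert this in (5), apply Fatou's lemma, and let $u_0\to\infty$. The lemma follows from $\int_0^\infty u(1+u)^{-3}du=\frac12$. □

Lemma 3 implies $\Lambda\ge\Phi''(s)$ for every $s$. By (7), $\Lambda\ge\Phi''(0+)\ge1$. This proves Theorem 1 for $r\ge2$.

### D. Expansion ratios below two

When $r<2$, the curvature must fit into fewer than $M$ normal directions. Fix $0<s<s'$, and put $u=s\rho^2$, $u'=s'\rho^2$ and $F=F_u$. For $T_{kij}=\langle\partial_kF,\partial_{ij}F\rangle$ we have
$$\langle\partial_{kl}F,\partial_{ij}F\rangle=\partial_lT_{kij}-\langle\partial_kF,\partial_{lij}F\rangle.\tag{12}$$
Evaluate (12) at $X_u$ and condition on $\mathcal F_{u'}$. We bound the three resulting terms.

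Since $T(X_u)=E[A_1^TH_u|\mathcal F_u]$, (8) gives $\|T(X_u)\|^2\le(\Phi''(s)-\pi(s)+o(1))M/\rho^2$. Inequality (2) then bounds the first term on the right.

By Lemma 2, $A_u=E[A_1|\mathcal F_u]$ is a contraction plus a matrix of norm $o(\sqrt M)$. By (1) and (3), the second term on the right has squared norm at most $(-\Phi'''(s)+o(1))M/\rho^4$.

The left side, viewed as an $M^2\times M^2$ matrix, dominates the Gram matrix of the vectors $(H_{u'})_{ij}$. That Gram matrix has the same Frobenius norm as $\Omega=\sum_{ij}(H_{u'})_{ij}(H_{u'})_{ij}^T$. Also
$$\|\Pi_1H_{u'}\|^2=E\langle\Pi_1,\Omega\rangle\le\sqrt{(r-1+o(1))M}\ \|\Omega\|.$$

Combining these bounds with Lemma 3,
$$\frac{\Phi''(s')^2}{\Lambda}\le\sqrt{r-1}\left(\sqrt{-\Phi'''(s)}+\sqrt{\frac{\Phi''(s)-\Phi''(s)^2/\Lambda}{s'-s}}\right).\tag{13}$$

Suppose that for a given $r$, with any values of $K$, the limit $\Lambda$ can be arbitrarily close to one. Since $\int(k-1)^2k^{-1}d\mu\le\Lambda-1$, the measures $\mu$ then tend to the point mass at one. In the limit, (13) gives
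$$e^{-2s'}\le\sqrt{r-1}\,\big(1+\sqrt{s/(s'-s)}\big).$$
Letting $s\to0$ and then $s'\to0$ forces $r\ge2$. So we may take $c(r)>1$ when $r<2$.

For the explicit bound, take $s=1/(4\Lambda)$ and $s'=2s$. From $\Phi''\le\Lambda$ we get $-\Phi'''(s)\le4\Lambda^2$ and $-\Phi'(s')\ge\frac12$. Hence $\Phi''(s')\ge\Phi'(s')^2/\Phi(s')\ge\frac14$. Now (13) gives $1/(16\Lambda)\le4\Lambda\sqrt{r-1}$, which completes the proof of Theorem 1. □

## IV. Construction of mappings that meet the bound

**Theorem 2.** Let $r>2$. For every large $P$ there is a shape preserving mapping, of dimension depending on $P$, such that as $P\to\infty$
$$\alpha^2D\to1\qquad\text{and}\qquad\frac{D}{D_*}=1+\frac{1+o(1)}{2rP}.$$
By Theorem 1, this is the optimum among $K$-regular encoders for every fixed $K>1$.

A product of circles has the least curvature allowed by (7), but it is periodic and occupies little of the channel space. We replace each circle by a thin closed spiral, and rotate the product slowly and randomly as the source moves.

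Fix $0<\varepsilon<\min(1,r-2)/20$. For large $\rho$ put
$$\lambda=\ln\rho,\quad\eta=\rho^{-1-\varepsilon},\quad\tau=\rho^{-2.1},\quad\xi=\rho^{-10},\quad rP=\rho^2(1+2\tau).$$
Constants $C,c>0$ depend only on $r$ and $\varepsilon$. We let $M\to\infty$ first, and "w.h.p." means with probability tending to one in that limit.

### A. The curve

Take about $\rho^{0.1}$ turns of a double Archimedes spiral, starting at radius $\rho$, with arms $\sqrt\rho$ apart. Join the two inner ends inside the spiral and the two outer ends outside it, by smooth arcs on the scale $\rho$. After a dilation by $1+o(1)$ we obtain a simple closed unit speed curve $T:\mathbb R/\ell\mathbb Z\to\mathbb R^2$, with curvature $\kappa$, such that:

- $\ell\asymp\rho^{1.1}$, and $|T^{(j)}|\le C\rho^{1-j}$ for $0\le j\le4$;
- the mean of $|T|^2$ is $\rho^2$, and the mean of $\kappa^2$ is $(1+o(1))\rho^{-2}$;
- every point within $c\sqrt\rho$ of the curve has a unique nearest point on it.

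Let $\psi(y)$ be the parameter of a point of the curve nearest to $y$. In this tube, $|\nabla\psi|\le2$ and $|\nabla^2\psi|\le C$. The curve consists of $O(\ell/\rho)$ nearly straight arcs, so its length inside a disc of radius $s$ is at most $Cs\ell/\rho$.

**Lemma 4.** Let $U$ be uniform on $\mathbb R/\ell\mathbb Z$, and let $Z$ be $T(U)$ plus standard Gaussian noise. Then
$$d_0:=E\,\mathrm{dist}(\psi(Z),U)^2=1+\frac{1+o(1)}{\rho^2},\qquad
h_0:=h(U|Z)\ge\frac12\ln2\pi e+\frac{1+o(1)}{4\rho^2}.$$

*Proof:* See Appendix B. □

The second order formula in [1] has the coefficient $1/4$ where $d_0$ has $1$. It treats the displacement along the curve as Gaussian, which omits the effect of the normal noise.

### B. The mapping

Let $J=\lceil\tau M\rceil$, $n=N-2J$ and $r'=r-2\tau$. Scale the source to the variance $v$ defined by
$$\tfrac12\ln(2\pi ev)-h_0=\tfrac{r'}2\ln(1+\rho^2/r')-\lambda\eta^2.\tag{14}$$
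Since $h_0\le\frac12\ln(2\pi ed_0)$, we have $v\asymp\rho^{2r}$. The density of each source component modulo $\ell$ is therefore uniform up to a relative error smaller than every power of $\rho$.

Put $\mathbf T(x)=(T(x_1),\dots,T(x_M),0)\in\mathbb R^n$. For $y\in\mathbb R^n$, let $y_m$ be its $m$th pair of coordinates and $y_\perp$ its last $n_\perp=n-2M$ coordinates.

**Rotations.** Let $\mathcal B$ be the ball of radius $2\sqrt{vM}$. Obtain $x^\circ$ by projecting $x$ onto $\mathcal B$ and rounding to $\xi\mathbb Z^M$. There are at most $e^{C\lambda M}$ such points.

Let $B^1,\dots,B^M$ be independent Brownian motions in the skew-symmetric $n\times n$ matrices, whose entries above the diagonal have variance $1/n$ per unit time. Let $O(x)$ be the value at time one of the Stratonovich equation
$$dO=\frac{\eta}{\rho\sqrt M}\Big(\sum_jx^\circ_j\circ dB^j\Big)O,$$
started at the identity. Conjugation by an orthogonal matrix preserves the law of the increments. Itô's formula therefore shows that $O(x')^TO(x)$ moves each fixed unit vector as the Brownian motion of Section II-C, run for the time
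$$t(x,x')=\eta^2|x^\circ-x'^\circ|^2/(M\rho^2).$$
By (S1), (S2) and a net of $5^n$ unit vectors, the inequality
$$|O(x)-O(x')|_{\rm op}\le\lambda\sqrt{t(x,x')}\tag{15}$$
fails for a given pair with probability at most $e^{-c\lambda^2n}$. So w.h.p. it holds for all pairs.

**Main signal.** Under (15), the map $x^\circ\mapsto O(x^\circ)\mathbf T(x^\circ)$ is $(1+C\lambda\eta)$-Lipschitz. Kirszbraun's theorem [20] extends it to a map $f$ on $\mathbb R^M$ with the same constant. After projection onto a ball we have $|f|\le C\rho\sqrt M$, and
$$|f(x)-O(x)\mathbf T(x)|\le2\xi\sqrt M\qquad(x\in\mathcal B).\tag{16}$$
If (15) fails, set $f=0$. The first $n$ channel uses carry $f(X)$, and $Y=f(X)+W$ now denotes their output.

**Check signal.** The remaining $J$ pairs of channel uses carry $\rho\exp(i\langle a_j,X\rangle/(\lambda\rho))$, with independent $a_j\sim\mathcal N(0,I/M)$. W.h.p. this map is $(2/\lambda)$-Lipschitz. Otherwise we replace it by zero.

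For large $M$, every realization of the encoder is bounded and meets the power constraint. Its Lipschitz constant is at most $1+o(1)$ as $\rho\to\infty$.

### C. Anomalous errors

The receiver first draws $X'$ from the posterior law of $X$ given $Y$ and the rotations.

**Lemma 5.** For large $\rho$, w.h.p. $|X'-X|^2\le2\lambda M$.

*Proof:* Put $W^0=O(X)^TW$, $y^0=\mathbf T(X)+W^0$ and $y(x)=O(x)^TO(X)y^0$. The pair $(X,W^0)$ is independent of the rotations. Let $\varphi$ be the standard Gaussian density, and write $\doteq$ for equality up to a factor $e^{O(\eta^2M)}$. By (16), w.h.p. $\varphi(Y-f(x))\doteq\varphi(y(x)-\mathbf T(x))$ for all $x\in\mathcal B$.

Let $p$ be the source density. Let $q(y)$ be the integral of $\varphi(y-\mathbf T(x))$ over one period cell, a cube of side $\ell$. Put
$$p_0=(2\pi ev)^{-M/2},\qquad q_0=e^{Mh_0}(2\pi e)^{-n/2}.$$
Let $\nu$ be the product probability measure with density $\varphi(y^0-\mathbf T(x))/q(y^0)$ on the cell centered at $X$. By the law of large numbers, w.h.p. $|X|^2=vM+o(M)$ and
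$$q(y^0)\doteq q_0,\quad\frac{|y^0|^2}{n}=1+\frac{\rho^2}{r'}+O(\xi),\quad|y^0_\perp|^2=n_\perp+o(M),\quad\int|x-X|^2d\nu\le5M.$$
Expectations below are over the rotations, for such a pair $(X,W^0)$.

**Total posterior mass.** Let $\mathcal Z=\int\varphi(Y-f(x))p(x)\,dx$. Restricting to the central cell and applying Jensen's inequality,
$$\ln\mathcal Z\ge\ln q(y^0)+\int\big[\ln p(x)+\langle y(x)-y^0,\mathbf T(x)\rangle\big]d\nu-C\eta^2M.$$
The first part of the integral is $\ln p_0+O(M/\sqrt v)$, and $1/\sqrt v\le\eta^2$. By (S1) and (S2), the second part has mean $O(\eta^2M)$ and mean absolute deviation $o(M)$. Hence w.h.p.
$$\mathcal Z\ge p_0q_0e^{-C\eta^2M}.\tag{17}$$

**Typical candidates.** Call $x\in\mathcal B$ *typical* if
$$p(x)\le p_0e^{\eta^2M},\quad q(y(x))\le q_0e^{\eta^2M},\quad|y(x)_\perp|\le\sqrt{n_\perp}+\eta^2\sqrt M,\quad|y(x)-\mathbf T(x)|^2\le2n.$$
The true source satisfies these conditions w.h.p., with a margin much larger than the error caused by (16). Up to that error, $y(x)=O(x)^TY$. Since $(X',Y,O)$ has the same law as $(X,Y,O)$, the sample $X'$ is also typical w.h.p.

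Group the typical $x$ by $\zeta=|x^\circ-X^\circ|^2/M$. At fixed $\rho$ there are $O(M)$ groups. Let $\mathcal Z_\zeta$ be the integral of $\varphi(y(x)-\mathbf T(x))p(x)$ over a group, set to zero if (15) fails. By (17) and Markov's inequality, it suffices to prove
$$E\mathcal Z_\zeta\le p_0q_0e^{-c\lambda\eta^2M}\qquad(\zeta\ge\lambda).\tag{18}$$
Put $s=\eta\sqrt\zeta$ and $t=s^2/\rho^2$. The law of $y(x)$ depends on $x$ only through $t$. There are three ranges.

*i) $\lambda\le\zeta\le c_0\ell^2$, with $c_0$ a small constant.* The group meets only cells centered at $X+\ell k$, where $k\in\mathbb Z^M$ and $|k|^2\le\beta M$ for $\beta=5\zeta/\ell^2$. There are at most $e^{CM\beta\ln(e/\beta)}$ of them.

By (S1) and (S2), $E|y(x)_\perp|\ge\sqrt{n_\perp}+c\min(s^2,s)\sqrt M$, and the variance parameter is $O(s^2)$. So the third typicality condition has probability at most $e^{-cM\min(s^2,1)}$. Integrating over each cell and using the first two conditions,
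$$E\mathcal Z_\zeta\le p_0q_0\exp\big\{M[2\eta^2+C\beta\ln(e/\beta)-c\min(s^2,1)]\big\}.$$
The middle term is $o(s^2)$ because $\eta\ell\asymp\rho^{0.1-\varepsilon}$. It is also below $c/2$ when $c_0$ is small. This gives (18).

For the other ranges we need the average of $\varphi(y-\mathbf T(x))$ over the sphere $|y|=|y^0|$. As a function of the radius, this average is a radial probability density, and its logarithm changes by $O(\rho)$ across a shell of width $M^{-1/2}$. It is therefore at most $e^{o(M)}$ divided by the area of the sphere. By (14), this bound is
$$\bar\varphi\doteq\big(2\pi e(1+\rho^2/r')\big)^{-n/2}\doteq p_0q_0e^{-\lambda\eta^2M}.\tag{19}$$

*ii) $\zeta>c_0\ell^2$ and $t\le\lambda^2$.* By (S3) and (19), $E\varphi(y(x)-\mathbf T(x))\le(C\lambda/s)^n$. Under (15), a typical $x$ in the group satisfies $|x-X|^2\le2\zeta M$ and $|\mathbf T(x)-y^0|^2\le C\lambda^2s^2M$. The set defined by these two inequalities has volume at most
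$$C^M\prod_m\int\exp\Big(-\frac{u^2}{\zeta}-\frac{|T(X_m+u)-y^0_m|^2}{\lambda^2s^2}\Big)du\le\Big(\frac{C\lambda s\sqrt\zeta}{\rho}\Big)^M.$$
Hence $E\mathcal Z_\zeta\le p_0q_0(\lambda^C\rho^\varepsilon s^{2-r'})^M$. Here $s\ge c\rho^{0.1-\varepsilon}$ and $(0.1-\varepsilon)(r-2)>\varepsilon$, so (18) follows.

*iii) $t>\lambda^2$.* By (S3), $E\mathcal Z_\zeta\le(1-e^{-\lambda^2/4})^{-n}\bar\varphi$, and (19) gives (18). □

### D. Weak noise error

Lemma 5 locates the source only roughly. The next lemma reaches the accuracy needed for the constant.

**Lemma 6.** There is a decoder whose mean squared error per component, averaged over the random encoder, has upper limit at most $d_0+o(\rho^{-2})$ as $M\to\infty$.

*Proof:* The final estimate is projected onto $\mathcal B$, so events of vanishing probability contribute nothing in the limit. Norms below are restricted to the events that hold w.h.p.

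**Finding the period.** Let $\Delta=X-X'$, which is independent of the $a_j$ and of the noise on the check signal. From that signal and $X'$, the receiver computes
$$b_j=\lambda\rho\sin\frac{\langle a_j,\Delta\rangle}{\lambda\rho}+\lambda w_j,\qquad X''=X'+\frac MJ\sum_jb_ja_j,$$
where the $w_j$ are standard Gaussian noise terms. Given $\Delta$, the mean of $Mb_ja_j$ is $\Delta\exp(-|\Delta|^2/(2M\lambda^2\rho^2))$. So the bias of $X''$ has norm $O(\rho^{-2}\sqrt M)$.

Each centered coordinate of $X''$ is an average of $J$ independent terms. For every fixed $k$, its $L^k$ norm is $O(\lambda/\sqrt\tau)=O(\lambda\rho^{1.05})$. This is smaller than $\ell$ by a power of $\rho$.

**Undoing the rotation.** For $z\in\mathbb R^n$, let $\Psi_m(z)$ be the representative of $\psi(z_m)$ modulo $\ell$ nearest to $X''_m$. Starting from $X^{(0)}=X'$, the receiver computes
$$z^{(k)}=O(X^{(k)})^TY,\qquad X^{(k+1)}=\Psi(z^{(k)}),$$
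and uses $X^{(4)}$ as its estimate.

For the analysis, let $X^*_m$ be the representative of $\psi(y^0_m)$ nearest to $X_m$, and put $z^*=y(X^*)$. The point $X^*$ is independent of the rotations, and w.h.p. $|X^*-X|^2\le2M$. Given $(X,W^0)$, the vector $z^*$ is thus a spherical Brownian step from $y^0$ of duration $O(\eta^2/\rho^2)$. When $|W^0_m|\le\lambda$, the pair $z^*_m-y^0_m$ has mean $O(\eta^2)$ and is sub-Gaussian with variance parameter $O(\eta^2)$.

Call $m$ *clean* if $|W^0_m|\le\lambda$, $|z^*_m-y^0_m|\le1$ and $|X''_m-X_m|\le\ell/8$. The preceding bounds give
$$E\sum_{m\text{ not clean}}(\ell+|X''_m-X_m|)^2=O(\rho^{-4}M).$$
This controls all errors in the coordinates that are not clean.

For clean $m$ we have $|\Psi_m(z^*)-X^*_m|\le2|z^*_m-y^0_m|$. Also, for any $z$, with $\delta_m=|z_m-z^*_m|$,
$$|\Psi_m(z)-\Psi_m(z^*)|\le2\delta_m+\ell\,\mathbf 1\{\delta_m>c\sqrt\rho\}\le C\rho^{0.6}\delta_m.\tag{20}$$
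Let $e_k=\|X^{(k)}-X^*\|/\sqrt M$. By (15) and (16), $\|z^{(k)}-z^*\|\le C(\lambda\eta e_k+\xi)\sqrt M$. Hence
$$e_{k+1}\le\rho^{-0.4}e_k+C\eta.$$
Since $e_0\le C\lambda$, we obtain $e_3\le C\eta$ and $\|z^{(3)}-z^*\|\le C\lambda\eta^2\sqrt M$.

For clean $m$ and $z=z^{(3)}$, the first bound in (20) gives
$$(X^{(4)}_m-X_m)^2\le\mathrm{dist}(\psi(z^*_m),X_m)^2+C\lambda\delta_m+C\rho^{1.2}\delta_m^2.$$
The last two terms average to $O(\lambda^2\eta^2)=o(\rho^{-2})$.

Within distance $\lambda+1$ of $T(X_m)$, the function $\mathrm{dist}(\psi(\cdot),X_m)^2$ has first and second derivatives $O(\lambda)$. Taylor's formula at $y^0_m$, with the moments of $z^*_m-y^0_m$ given above, bounds the mean of the first term by $d_0+O(\lambda\eta^2)$. □

### E. Comparison with OPTA

*Proof of Theorem 2:* Take $M$ large and fix a realization of the encoder that is at least as good as the average. For the unit variance source, Lemma 6 gives $D\le(d_0+o(\rho^{-2}))/v$. Since $\tau\ln\rho$ and $\lambda\eta^2$ are $o(\rho^{-2})$, (14) gives
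$$\ln(vD_*)=2h_0-\ln2\pi e+o(\rho^{-2}).$$
By Lemma 4,
$$\Gamma\le\frac1{\rho^2}-\frac1{2\rho^2}+o(\rho^{-2})=\frac{1+o(1)}{2rP}.$$
The gain is at most $(1+o(1))\sqrt v$, and $vD\to1$. The power constraint holds strictly. Proposition 1 therefore gives a shape preserving mapping with the same bound and $\alpha^2D\to1$. Theorem 1 supplies the reverse inequality. □

The two terms in the last display have a geometric meaning. Curvature raises the weak noise error by $\rho^{-2}$. It also lowers the entropy of the noise cloud around the surface, so more surface fits in the channel space and half of that increase is recovered.

## Appendix A. A cubic moment estimate

**Lemma 7.** Let $\gamma$ be a standard Gaussian vector independent of a $\sigma$-field $\mathcal F$, and let $T$ be $\mathcal F$-measurable with $|T|_*\le1$. Let $Z,y_1,y_2$ be functions of $\gamma$ and $\mathcal F$, each of dimension at most $C_0M$. Assume that:

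- $E[Z|\mathcal F]=0$, and $Z$ is $C_0$-Lipschitz in $\gamma$;
- $\|y_i\|\le\theta\sqrt M$, where $\theta\le1$;
- $\nabla_\gamma y_i$ is the sum of a matrix of operator norm at most $C_0$ and a matrix with $\|\cdot\|\le\theta'\sqrt M$.

Then $|E\,T(Z,y_1,y_2)|\le C(\theta^{3/2}+\theta\theta')M$, where $C$ depends only on $C_0$.

*Proof:* Let $Q=T(Z,\cdot,\cdot)$. Passing to the block matrix with off-diagonal blocks $Q$ and $Q^T$, we may assume that $Q$ is symmetric. Poincaré's inequality gives $\|Q\|^2\le CM$. Also $|(\nabla Q)y|\le C|y|$ for every vector $y$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For $h\ge1$ put $\Xi=\chi(Q/h)$, so that
$$Q=Q(I-\Xi^2)+\Xi Q\Xi.$$
The first part has operator norm at most $2h$ and contributes at most $2h\theta^2M$.

For the second part, use the Gaussian covariance identity [21]
$$E[Z_k\phi]=E\sum_l\Theta_{kl}\partial_l\phi,$$
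where $\Theta$ is an Ornstein–Uhlenbeck average of $\nabla Z$, so that $|\Theta|_{\rm op}\le C_0$. It bounds the contribution by
$$C\big(\|y_1\|\,\|\nabla(\Xi y_2)\|+\|y_2\|\,\|\nabla(\Xi y_1)\|\big).$$

Since $|\Xi|\le|Q|/h$, we have $\|\Xi\nabla y_i\|\le(C/h+\theta')\sqrt M$. Duhamel's formula gives $|(\nabla e^{itQ})y|\le C|t||y|$. Fourier inversion of $1-\chi$ then gives $|(\nabla\Xi)y_i|\le C|y_i|/h$. The total is at most $C(h\theta^2+\theta/h+\theta\theta')M$. Take $h=\theta^{-1/2}$. □

## Appendix B. Proof of Lemma 4

Let $w_1,w_2$ be the tangential and normal noise components at $T(U)$. Let $\kappa$ and $\kappa'$ be the signed curvature and its derivative there. The event $|w|>\lambda$ has probability smaller than every power of $\rho$.

Outside that event, the Frenet formulas and the condition $\langle Z-T(\psi),T'(\psi)\rangle=0$ determine the foot point $\psi=\psi(Z)$ and the signed distance $\nu$ to the curve. Up to errors $O(\lambda^C\rho^{-3})$,
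$$\psi-U=w_1(1+\kappa w_2+\kappa^2w_2^2)+\tfrac12\kappa'w_1^2w_2-\tfrac13\kappa^2w_1^3,$$
$$\nu=w_2-\tfrac12\kappa w_1^2-\tfrac12\kappa^2w_1^2w_2-\tfrac16\kappa'w_1^3.$$
Given $U$, and with errors of the same order,
$$E(\psi-U)^2=1+\kappa^2,\qquad E\big(\nu+\tfrac12\kappa(\psi)\big)^2=1-\tfrac12\kappa^2,\qquad E\ln(1-\kappa(\psi)\nu)=0.$$
Averaging the first relation over $U$ gives $d_0$.

The area element in the tube is $(1-\kappa(\psi)\nu)\,d\psi\,d\nu$. Hence
$$\frac{\exp\big(-\frac12(\nu+\kappa(\psi)/2)^2\big)}{\sqrt{2\pi}\,\ell\,(1-\kappa(\psi)\nu)}$$
has integral at most one over the tube. Mix it with the density of $\mathcal N(0,\rho^2I)$, giving the latter weight $\rho^{-10}$. The cross entropy with this mixture bounds $h(Z)$, so
$$h(Z)\le\ln\ell+\tfrac12\ln2\pi e-\frac{1+o(1)}{4\rho^2}.$$
The bound on $h_0$ follows from $h_0=\ln\ell+\ln2\pi e-h(Z)$. □
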